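# How Much a Supergroup Can Gain: Logarithmic Bounds for Covering Programs and Nearly Logarithmic Bounds for Packing Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bell showed that the duality gap of a bounded integer program can be closed by applying Lagrange multipliers to a group problem over a large enough finite abelian group. This paper determines how much a group of given order can achieve for covering programs, $\min\{cx: Ax\ge b,\ x\ge0\text{ integer}\}$ with $A,b$ integral and $A,c\ge0$. For every such program and every group of order $N$, the bound exceeds the linear programming value by at most $Cc_{\max}\log N$, where $c_{\max}$ is the largest cost and $C$ is an absolute constant. This is best possible apart from $C$. Thus, on every instance, closing a gap $g$ requires a group whose order is exponential in $g/c_{\max}$. For packing programs, and for covering programs whose variables have finite upper bounds kept in the group problem, the estimate holds with a further factor $O((\log\log N)^4)$. Consequences are given for repeated cuts, for partial enumeration and for the simultaneous use of all groups of bounded order.

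---

Fisher and Shapiro [11] obtain bounds for integer programs by combining Lagrange multipliers with Gomory's group problem [13]. Bell [5] enlarged the group and proved that, when the feasible region is bounded, some finite supergroup leaves no gap. Bell and Shapiro [7] built a duality theory on this idea. Each evaluation of the Lagrangian is a shortest route problem on the group, so the work grows with its order. Bell noted that this work must be traded against the gain in the bound, and suggested that a small enlargement might often be enough to improve it. The rate of exchange was left open.

Here it is shown that for covering programs the gain is at most logarithmic in the order. The estimate does not depend on the number of rows or columns, on the size of the entries of $A$ and $b$, or on the structure of the group. The group may be chosen with full knowledge of the costs and of the optimal solution.

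Earlier results are of three other kinds. Eisenbrand and Rothvoss [10] and Ligthart [16] show that value functions become convex on the residue classes of a large modulus depending only on the matrix. This gives groups that suffice, rather than a limit on what smaller groups can do. Lower bounds on the size of linear formulations, such as [3], restrict a single relaxation that must serve all cost vectors, and concern particular problems. Closest in spirit are Bodur, Del Pia, Dey and Molinaro [8]. They bound, instance by instance, the multiplicative strength of split cuts for packing and covering programs, and of multi-branch and lattice-free cuts for packing programs. Their parameter is the number of splits or facets in a disjunction. A group problem, even a cyclic one, uses the integrality of all the variables at once.

The first section defines the bound. The second gives a rounding method, which the third uses to prove the main theorem. Examples and the packing case follow.

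## 1. The Supergroup Bound

Consider a feasible integer program

$$z^*=\min\ cx\quad\text{s.t.}\quad Ax-s=b,\qquad x,s\ge0\ \text{ integer},\tag{1}$$

where $A$ is an integral $m\times n$ matrix with columns $a_j$, $b$ is integral and $c\ge0$. Its linear programming (L.P.) value is $z_{LP}$. It is a *covering program* if $A\ge0$. Logarithms are to base 2, $e_i$ is a unit vector, $\mathbf 1$ is the vector of ones, and $O(\cdot)$ hides only absolute constants.

Let $\Lambda$ be a subgroup of $\mathbb Z^m$ of finite index $N$, so that $\mathbb Z^m/\Lambda$ is a group of order $N$. Congruence modulo $\Lambda$ is written $\equiv$. Define

$$X(\Lambda)=\{(x,s)\ge0\text{ integer}: Ax-s\equiv b\},$$

$$L(\Lambda)=\sup_{u\in\mathbb R^m}\ \inf_{(x,s)\in X(\Lambda)}\{cx+u(b+s-Ax)\},\tag{2}$$

$$Q(\Lambda)=\{x:(x,Ax-b)\in\operatorname{conv}X(\Lambda)\}.$$

If $B$ is a basis for (1), then $\Lambda=B\mathbb Z^m$ gives the bound of Fisher and Shapiro. If $\Delta$ is a diagonal matrix of positive integers, then $\Lambda=B\Delta\mathbb Z^m$ gives Bell's bound, with $N=|\det B|\det\Delta$. In what follows $\Lambda$ is arbitrary. The difference $L(\Lambda)-z_{LP}$ is called the *gain*.

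The following facts are standard.

**Lemma 1.**

i) $Q(\Lambda)$ is a nonempty polyhedron and $L(\Lambda)=\min\{cx:x\in Q(\Lambda)\}$.

ii) If a random point $(x,s)\in X(\Lambda)$ takes finitely many values and $\mathbb E(Ax-s)=b$, then $L(\Lambda)\le\mathbb E\,cx$.

iii) For a covering program, every inequality $\alpha x\ge\beta$ valid for $Q(\Lambda)$ has $\alpha\ge0$.

*Proof.* Since $N\mathbb Z^m\subseteq\Lambda$, the set $X(\Lambda)$ is a finite union of translates of $N\mathbb Z_+^{n+m}$. Its convex hull is therefore a polytope plus the nonnegative orthant. It contains the solutions of (1), and L.P. duality gives i). In ii), $\mathbb Ex\in Q(\Lambda)$. If $A\ge0$, then $Q(\Lambda)$ is closed under adding nonnegative vectors, which gives iii). ∥

## 2. Rounding in a Finite Group

By Lemma 1 it is enough to round an L.P. solution at random, so that the congruence holds in every outcome and the equations hold on average. The plan is to find at most $\log N$ rows on which the error in the congruence can be corrected by a short vector.

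The determinant of a lattice is the volume of a fundamental cell in its linear span, with $\det\{0\}=1$. Any two sublattices of $\mathbb Z^m$ satisfy

$$\det(\Gamma\cap\Gamma')\det(\Gamma+\Gamma')\le\det\Gamma\,\det\Gamma',\tag{3}$$

and the ranks on the two sides have the same sum (see [14]). A lattice is *stable* if its determinant is 1 and all its sublattices have determinant at least 1.

Three published results will be used. Only (A) is needed for the main theorem.

**(A)** *Every point in the span of a stable lattice of rank $r$ is within Euclidean distance $O(\sqrt r)$ of the lattice.* Regev and Stephens-Davidowitz [19, Section 6] derived this from Bourgain's slicing conjecture, which Klartag and Lehec [15] have since proved.

**(B)** *If all sublattices of a lattice $\Gamma$ of rank $r\ge1$ have determinant at least 1, then $\sum_{y\in\Gamma}\exp(-\pi\tau^2\|y\|_2^2)\le3/2$ for $\tau=10(\log r+2)$.* This is the reverse Minkowski theorem [19].

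**(C)** *Any finite family of vectors in $\mathbb R^k$ of Euclidean length at most 1 has a signed sum of maximum norm $O(\sqrt{\log(k+1)})$.* This is due to Banaszczyk [2].

Call a lattice $\Gamma$ of rank $r$ *dense* if $\det\Gamma\le4^{r-r'}\det\Gamma'$ for every sublattice $\Gamma'$ of rank $r'$, including $\{0\}$. The next lemma puts (A) and (B) in the form required. Its arguments are the usual ones [1, 19].

**Lemma 2.** Let $\Gamma\subset\mathbb R^k$ be dense, and let $t$ lie in its span $V$. Then

i) $t$ is a convex combination of points $\lambda\in\Gamma$ with $\|\lambda-t\|_2=O(\sqrt k)$;

ii) $t$ is a convex combination of points $\lambda\in\Gamma$ with $\|\lambda-t\|_\infty=O(\log^{3/2}(k+1))$.

*Proof.* Assume that the rank $r$ is positive. Suppose that every point of $V$ is within distance $\mu$ of $\Gamma$ in some norm. Then $t$ is a convex combination of the lattice points within $2\mu$ of it. If not, some linear function $f$ on $V$ has $f(\lambda-t)<0$ for all these points. Let $v$ maximize $f$ on the ball of radius $\mu$ in $V$, and take $\lambda\in\Gamma$ within $\mu$ of $t+v$. This $\lambda$ is within $2\mu$ of $t$, but

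$$f(\lambda-t)=f(v)+f(\lambda-t-v)\ge0,$$

a contradiction. So it suffices, in each case, to find one lattice point near an arbitrary $t\in V$.

i) Choose a nonzero sublattice $\Gamma_1$, of rank $r_1$ say, minimizing $\alpha=(\det\Gamma_1)^{1/r_1}$. Then $\Gamma_1=\Gamma\cap\operatorname{span}\Gamma_1$, the lattice $\alpha^{-1}\Gamma_1$ is stable, and $\alpha\le(\det\Gamma)^{1/r}\le4$.

Project $\Gamma$ orthogonally to $\Gamma_1$. A sublattice containing $\Gamma_1$ has determinant equal to $\det\Gamma_1$ times that of its projection, so the projection of $\Gamma$ is again dense. Approximate $t$ first in the projection and then within $\Gamma_1$. The two errors are orthogonal. By (A) and induction on the rank, their squares sum to $O(r)$.

ii) Let $\Gamma^*$ be the dual lattice in $V$. If $\Theta\subseteq\Gamma^*$ has rank $q$, then $\Gamma'=\Gamma\cap\Theta^\perp$ has rank $r-q$ and

$$\det\Theta\ge\det\Gamma'/\det\Gamma\ge4^{-q}.$$

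Thus (B) applies to $4\Gamma^*$. Put $\sigma=4\tau$. For $v\in V$, Poisson summation gives

$$\phi(v):=\sum_{\lambda\in\Gamma}e^{-\pi\|\lambda-v\|_2^2/\sigma^2}=\frac{\sigma^r}{\det\Gamma}\sum_{y\in\Gamma^*}e^{-\pi\sigma^2\|y\|_2^2}\cos(2\pi\, y\cdot v).$$

The last sum lies between $1/2$ and $3/2$.

Draw $\lambda\in\Gamma$ with probability proportional to its term in $\phi(t)$. For $v\in V$,

$$\mathbb E\,e^{2\pi v\cdot(\lambda-t)/\sigma^2}=e^{\pi\|v\|_2^2/\sigma^2}\,\frac{\phi(t+v)}{\phi(t)}\le3e^{\pi\|v\|_2^2/\sigma^2}.$$

Take $v$ to be the projection of $\pm\beta e_i$ on $V$. Markov's inequality gives

$$\Pr(|\lambda_i-t_i|\ge\beta)\le6e^{-\pi\beta^2/\sigma^2}.$$

For $\beta=\sigma\sqrt{\ln(7k)/\pi}$ these $k$ probabilities sum to less than 1. Hence some $\lambda$ has $\|\lambda-t\|_\infty<\beta$. ∥

For a set $I$ of rows, regard $\mathbb Z^I$ and $\mathbb R^I$ as coordinate subspaces, and put $\Lambda_I=\Lambda\cap\mathbb Z^I$. Call $I$ *free* if

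$$\det\Gamma\ge2^{\operatorname{rank}\Gamma}\quad\text{for every sublattice }\Gamma\subseteq\Lambda_I.$$

The empty set is free, and so is every subset of a free set. Since $\Lambda_I$ has index at most $N$ in $\mathbb Z^I$, a free set satisfies

$$|I|\le\log N.\tag{4}$$

Say that a free set $I$ *spans* row $i$ if either $i\in I$ or $I\cup\{i\}$ is not free.

Free sets play the part of the dissociated sets of additive combinatorics, as in Chang [9]. A maximal dissociated set represents every other element with coefficients $0,\pm1$, and so with Euclidean length at most $\sqrt{\log N}$. A free set gives constant length, modulo a subspace in which rounding is cheap.

**Lemma 3.** Let $I$ be free. There is a dense lattice $\Gamma\subseteq\Lambda_I$, with span $V$, such that every row $i$ spanned by $I$ has a vector $\rho_i\in\mathbb Z^I$ satisfying

$$\rho_i\equiv e_i,\qquad\operatorname{dist}_2(\rho_i,V)\le2.$$

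*Proof.* Let $\Gamma$ minimize $4^{-\operatorname{rank}\Gamma}\det\Gamma$ among the sublattices of $\Lambda_I$. The minimum exists because squared determinants are positive integers. By its choice, $\Gamma$ is dense. For $i\in I$ take $\rho_i=e_i$.

If $i\notin I$ is spanned, some $\Theta\subseteq\Lambda_{I\cup\{i\}}$, of rank $q+1$ say, has $\det\Theta<2^{q+1}$. As $I$ is free, $\Theta$ is not contained in $\mathbb Z^I$. Hence $\Theta_0=\Theta\cap\mathbb Z^I$ has rank $q$, and

$$\Theta=\Theta_0+\mathbb Z(\nu e_i-\rho_i)$$

for some integer $\nu\ge1$ and some $\rho_i\in\mathbb Z^I$. Therefore

$$\det\Theta_0\cdot\sqrt{\nu^2+\operatorname{dist}_2(\rho_i,\operatorname{span}\Theta_0)^2}=\det\Theta<2^{q+1}.$$

Since $\det\Theta_0\ge2^q$, it follows that $\nu=1$ and that the distance is less than 2. In particular $\rho_i\equiv e_i$. It also follows that $\det\Theta_0<2^{q+1}$.

It remains to place $\Theta_0$ inside $V$. Let $p$ be the rank of $\Theta_0\cap\Gamma$. Freeness, the choice of $\Gamma$ and (3) give

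$$2^p\cdot4^{q-p}\det\Gamma\le\det(\Theta_0\cap\Gamma)\det(\Theta_0+\Gamma)\le\det\Theta_0\det\Gamma<2^{q+1}\det\Gamma.$$

Thus $q-p<1$. So $p=q$ and $\operatorname{span}\Theta_0\subseteq V$. ∥

The next lemma collects two familiar devices, rounding to a vertex [4] and rounding one binary digit at a time [18].

**Lemma 4.** Let $M$ be a real matrix with $k$ rows, and let $v$ be a real vector. For each of the following there is a random $v'$ with the stated property which takes finitely many values and satisfies $\mathbb Ev'=v$ and $\lfloor v\rfloor\le v'\le\lceil v\rceil$. In ii) and iii) the columns of $M$ are assumed to have Euclidean length at most 2.

i) $Mv'=Mv$, and $v'$ has at most $k$ fractional coordinates.

ii) $v'$ is integral and $\mathbb E\|M(v'-v)\|_2^2\le k$.

iii) $v'$ is integral and $\|M(v'-v)\|_\infty=O(\sqrt{\log(k+1)})$ in every outcome.

*Proof.* i) Write $v$ as a convex combination of the vertices of the polytope $\{v':\lfloor v\rfloor\le v'\le\lceil v\rceil,\ Mv'=Mv\}$.

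ii) Apply i), and then round the remaining coordinates independently and without bias. There are at most $k$ of them, each with variance at most $1/4$.

iii) Suppose first that $2^pv$ is integral, with $p\ge1$. By (C) there is a vector $\epsilon$, equal to $\pm1$ where $2^pv$ is odd and to 0 elsewhere, with $\|M\epsilon\|_\infty=O(\sqrt{\log(k+1)})$. Replace $v$ by $v\pm2^{-p}\epsilon$ with equal probabilities, and repeat with $p-1,\dots,1$. The errors are bounded by a geometric series. For general $v$, approximate it by such points within its box and take a convergent subsequence of the resulting distributions on the vertices of the box. ∥

Now fix a free set $I$ with $k$ elements and a set $R$ of rows spanned by $I$. Take $\Gamma$, $V$ and the $\rho_i$ from Lemma 3. Let $\rho:\mathbb R^m\to\mathbb R^I$ be the linear map sending $e_i$ to $\rho_i$ for $i\in R$, and to 0 otherwise. Let $M$ be $\rho$ followed by orthogonal projection on the complement of $V$ in $\mathbb R^I$. Then $M$ has $k$ rows, and its columns have length at most 2.

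**Lemma 5.** Let $\tilde s\in\mathbb R^m_+$ and $w\in\mathbb Z^m$. Suppose that $\tilde s-w$ is supported on $R$ and that $M(\tilde s-w)=0$. Then there are random vectors $s\in\mathbb Z^m_+$ and $h\in\mathbb Z^I$, taking finitely many values, such that

$$s-h\equiv w,\qquad\mathbb Es=\tilde s,\qquad\mathbb Eh=0.$$

They may be chosen to satisfy either one of

i) $\mathbb E\|h\|_1=O(k)$;

ii) $\|h\|_\infty=O(\log^{3/2}(k+1))$ in every outcome.

*Proof.* Round $\tilde s$ to $s$, using Lemma 4 ii) for the first alternative and Lemma 4 iii) for the second. Outside $R$ the entries $\tilde s_i=w_i$ are integers and do not change. So $s-w$ is an integer vector supported on $R$, and

$$s-w\equiv\rho(s-w)=M(s-\tilde s)+t\quad\text{for some }t\in V.$$

Given $s$, use the corresponding part of Lemma 2 to draw $\lambda\in\Gamma$ with mean $t$. Put

$$h=\rho(s-w)-\lambda=M(s-\tilde s)+(t-\lambda).$$

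The first expression shows that $h\in\mathbb Z^I$ and $h\equiv s-w$. The second shows that $\mathbb Eh=0$, and it gives ii) directly. For i) it gives $\mathbb E\|h\|_1\le\sqrt k\,\mathbb E\|h\|_2=O(k)$. ∥

## 3. The Gain

The main theorem allows negative entries in $A$, provided that a violated row can be repaired.

Let $\bar x$ be feasible for the L.P. Let $F$ be the set of its fractional coordinates, and let $R$ be the set of rows having a nonzero entry in some column of $F$. Call $\kappa\ge0$ a *repair cost* for $\bar x$ if

a) for each $i\in R$ there is $y^i\in\mathbb Z^n_+$ with $Ay^i\ge e_i$ and $cy^i\le\kappa$;

b) for each $j\in F$ there is $v^j\in\mathbb Z^n_+$ with $Av^j\ge0$, $Av^j+a_j\ge0$ and $cv^j+c_j\le\kappa$.

In a covering program, take $v^j=0$, and take for $y^i$ one unit of a variable in $F$ that appears in row $i$. Hence

$$\kappa=\max\{c_j:\bar x_j\text{ is fractional}\}\tag{5}$$

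is a repair cost, with $\kappa=0$ if $\bar x$ is integral.

**Theorem 6.** There is an absolute constant $C$ with the following property. If $\bar x$ is an L.P. feasible point of (1) with repair cost $\kappa$, and $\Lambda$ has index $N$, then

$$L(\Lambda)\le c\bar x+C\kappa\log N.$$

*Proof.* Let $I$ be a maximal free subset of $R$. Then $I$ spans every row of $R$, and $k=|I|\le\log N$ by (4). Form $M$ as in Section 2.

Apply Lemma 4 i) to $\bar x$ and the matrix $MA$. This gives a random $x'\ge0$ with mean $\bar x$ and $MAx'=MA\bar x$. It agrees with $\bar x$ outside $F$, and its set $F'\subseteq F$ of fractional coordinates has at most $k$ elements. Put

$$x''=\lceil x'\rceil+\sum_{j\in F'}v^j.$$

By b), $Av^j+\theta a_j\ge0$ for $0\le\theta\le1$. Hence $A(x''-x')\ge0$ and $c(x''-x')\le k\kappa$. Define

$$\tilde s=(A\bar x-b)+A(x''-x')\ge0,\qquad w=Ax''-b.$$

The difference $\tilde s-w=A(\bar x-x')$ is supported on $R$, is annihilated by $M$, and has mean zero. For each outcome $x'$, take $s$ and $h$ from Lemma 5 i).

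The vector $s-h$ satisfies the congruence but may be negative on $I$. To repair it, put

$$y=\sum_{i\in I}\max(h_i,0)\,y^i,\qquad x^\circ=x''+y,\qquad s^\circ=s-h+Ay.$$

By a), $Ay\ge h$, so $x^\circ$ and $s^\circ$ are nonnegative integer vectors. Also

$$Ax^\circ-s^\circ-b=w-(s-h).$$

This vector lies in $\Lambda$, and its mean is $\mathbb E(w-\tilde s)=0$. Lemma 1 ii) now gives

$$L(\Lambda)\le\mathbb E\,cx^\circ\le c\bar x+k\kappa+\kappa\,\mathbb E\|h\|_1=c\bar x+O(k\kappa).\qquad\Vert$$

**Corollary 6.1.** For every covering program and every $\Lambda$ of index $N$,

$$L(\Lambda)-z_{LP}\le Cc_{\max}\log N.$$

If $c\ne0$ and $L(\Lambda)=z^*$, then

$$N\ge2^{(z^*-z_{LP})/(Cc_{\max})}.$$

*Proof.* Take $\bar x$ optimal and use (5). ∥

Bell's paper closes with three ways to proceed: add a cut, enlarge the group, or change the basis. The next corollary applies to any sequence of these. It includes the cut of Fisher and Shapiro, which is valid for $Q(\Lambda)$.

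**Corollary 6.2.** Start from a covering program. In round $t=1,\dots,q$, choose a subgroup $\Lambda_t$ of index $N_t$ for the current rows, and append finitely many inequalities with integral data that are valid for $Q(\Lambda_t)$. The final L.P. value is at most

$$z_{LP}+Cc_{\max}\sum_{t=1}^q\log N_t.$$

*Proof.* By Lemma 1 iii) the program remains a covering program. The L.P. region after round $t$ contains $Q(\Lambda_t)$, so its value is at most $L(\Lambda_t)$. Apply Corollary 6.1 in each round. ∥

All groups of moderate order can be nearly matched without constructing any of them. The method is the partial enumeration used for knapsack problems [12].

**Corollary 6.3.** For a covering program and an integer $t\ge1$, solving at most $(n+1)^t$ linear programs gives a number $z_t\le z^*$ such that, for every $N$ and every $\Lambda$ of index $N$,

$$L(\Lambda)\le\Big(1+\frac{C\log N}{t}\Big)z_t.$$

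*Proof.* Order the variables so that $c_1\ge\dots\ge c_n$. For each $p\in\mathbb Z^n_+$ with $\|p\|_1\le t$, restrict the L.P. as follows. If $\|p\|_1<t$, require $x=p$. If $\|p\|_1=t$ and $j(p)$ is the last index in its support, require $x\ge p$, with $x_j=p_j$ for $j<j(p)$.

Let $z_t$ be the least value of these programs, attained at $\bar x$. Every integer solution is feasible in one of them, so $z_t\le z^*$. In the first case $\bar x$ is integral. In the second, its fractional variables have cost at most $c_{j(p)}\le cp/t\le z_t/t$. Apply Theorem 6 with (5). ∥

Bell and Fisher [6] strengthen the bound by intersecting relaxations. The strongest version of this idea at a given order is

$$Q_N=\bigcap\{Q(\Lambda):\Lambda\text{ has index at most }N\}.$$

For vertex cover, formulated with one row $x_i+x_j\ge1$ for each edge, $Q_2$ already satisfies all odd cycle inequalities.

**Corollary 6.4.** For each $0<\varepsilon<1$ there are $\gamma>0$ and infinitely many graphs whose unit cost vertex cover programs satisfy

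$$z^*\ge(2-\varepsilon)\min\{\mathbf 1x:x\in Q_N\}\qquad\text{for all }N\le2^{\gamma n},$$

where $n$ is the number of vertices and $z^*>0$.

*Proof.* Schoenebeck, Trevisan and Tulsiani [20] give $\gamma_0>0$ and infinitely many graphs with the following property. Some point $\bar x$ survives $t\ge\gamma_0n$ rounds of the Lovász–Schrijver linear operator, and $z^*\ge(2-\varepsilon/2)\mathbf 1\bar x>0$. For any set $H$ of at most $t$ vertices, such a point is a convex combination of L.P. feasible points that are integral on $H$ [17].

First, $z^*>t$. Otherwise take $H$ to be a minimum cover. A feasible point that is integral on a cover remains feasible when rounded down, so $\mathbf 1\bar x\ge z^*$, a contradiction.

Now take any $c\ge0$ and any $\Lambda$ of index at most $N$. Let $H$ consist of the $t$ most expensive vertices. Every other vertex costs at most $c\mathbf 1/t$. Apply Theorem 6 and (5) to each point of the convex combination, and average. With $\eta=C\log N/t$ this gives

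$$\min\{cx:x\in Q(\Lambda)\}\le c(\bar x+\eta\mathbf 1).$$

Since $c\ge0$ was arbitrary, Lemma 1 shows that $\bar x+\eta\mathbf 1\in Q(\Lambda)$. Hence this point lies in $Q_N$. Finally,

$$n\eta\le C\gamma n^2/t\le C\gamma z^*/\gamma_0^2,$$

and a small enough $\gamma$ gives the result. ∥

## 4. Examples

i) *The logarithm is attained.* Consider unit cost vertex cover on $k$ disjoint triangles, for which $z_{LP}=3k/2$ and $z^*=2k$. Let $\Lambda$ consist of the vectors whose sum over the three rows of each triangle is even. This gives Gomory's group for the optimal basis, and $N=2^k$.

In $X(\Lambda)$ the three slacks of a triangle have odd sum, so their sum is at least 1. On $Q(\Lambda)$ this reads $2(x_1+x_2+x_3)-3\ge1$. Hence $L(\Lambda)=2k$ and

$$L(\Lambda)-z_{LP}=\tfrac12\log N.$$

The stable set problem on the same graph shows the same gain for packing.

ii) *The repair cost cannot be replaced by $c_{\max}$ in general.* Take the rows of one triangle, adjoin

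$$y_t-2(x_1+x_2+x_3)\ge-3,\qquad t=1,\dots,q,$$

and minimize $\sum_ty_t$. Then $z_{LP}=0$ and $c_{\max}=1$. The group of order 2 from i) forces every $y_t\ge1$, and so gains $q$.

Negative entries are not always an obstacle, however. Uncapacitated facility location has rows $y_i-x_{ij}\ge0$ and $\sum_ix_{ij}\ge1$. There, the largest cost of opening a facility and connecting one client to it is a repair cost for every $\bar x$.

iii) *Sparse set cover.* Let $A$ be a $0$–$1$ matrix with row and column sums at most $a$, and let $b=\mathbf 1$, $c=\mathbf 1$. Suppose that $z^*\ge(1+\varepsilon)z_{LP}$. Then the least order $N^*$ that closes the gap satisfies

$$2^{\varepsilon m/(Ca)}\le N^*\le(2a)^m.$$

So $N^*=2^{\Theta(m)}$ on every such instance when $a$ and $\varepsilon$ are fixed.

The lower bound follows from Corollary 6.1 and $z_{LP}\ge m/a$. For the upper bound take $\Lambda=2a\mathbb Z^m$ and $u=\mathbf 1/(2a)$ in (2). Write $x=x^0+x^1$ with $x^0=\min(x,\mathbf 1)$. The term of row $i$ is an integer no smaller than $(1-(Ax)_i)/(2a)$. It is at least 1 if the row is uncovered. Otherwise it is nonnegative when $(Ax^1)_i\le a$, and at least $-(Ax^1)_i/a$ when $(Ax^1)_i>a$. The negative terms thus total at least $-\mathbf 1x^1$. The Lagrangian is therefore at least $\mathbf 1x^0$ plus the number of uncovered rows, which is at least $z^*$.

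## 5. Packing and Bounded Variables

Consider the packing program

$$\max\ cx\quad\text{s.t.}\quad Ax+s=b,\qquad0\le x\le d,\quad s\ge0,\quad x,s\text{ integer}.\tag{6}$$

Here $A,b,c\ge0$, the entries of $A$ and $b$ are integers, each $d_j$ is a nonnegative integer or infinite, and the L.P. value $z_{LP}$ is finite. As in [7], the bounds on $x$ are kept in the group problem. The supergroup bound is now

$$U(\Lambda)=\inf_u\ \sup\{cx+u(b-Ax-s): Ax+s\equiv b,\ 0\le x\le d,\ s\ge0,\ x,s\text{ integer}\}.$$

As before, $U(\Lambda)\ge\mathbb E\,cx$ for any random point of this set that takes finitely many values and has $\mathbb E(Ax+s)=b$.

The repair in Theorem 6 is no longer available, since row $i$ can release at most $b_i$ units of slack. The remedy is to move capacity between rows, at random and without bias, until a suitable free set has enough of it.

Let $N\ge2$ and $\ell=\lfloor\log N\rfloor$, and write $b(T)=\sum_{i\in T}b_i$.

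**Lemma 7.** For every integer $K\ge2$ there are a random vector $b'\in\mathbb Z^m_+$ and random sets of rows $I$ and $T$, taking finitely many values, such that

i) $b'\equiv b$, $\mathbb Eb'=b$, and $b'_i=b_i$ for $i\notin T$;

ii) $I$ is free and spans every row outside $T$, and $b'_i\ge K$ for $i\in I$;

iii) $\mathbb E\,b(T)=O(K^2\ell\log(\ell+1))$.

*Proof.* Start with $b'=b$ and $T=\{i:b_i=0\}$, and let $I$ be a maximal free subset of $\{i:b_i\ge K\}$. The set $I$ will only grow, so the rows with $b_i\ge K$ stay spanned.

At any time let $W=\{i\notin T:b_i<K\}$. Let $\psi$ be the largest size of a set $S\subseteq W$ for which $I\cup S$ is free. By (4), $\psi\le\ell$. When $\psi=0$, every row of $W$ is spanned and the construction stops. Otherwise carry out the following phase.

Choose disjoint sets $S_1,S_2,\dots\subseteq W$ in turn, each as large as possible subject to $I\cup S_t$ being free. Stop when their union $J$ has $b(J)\ge2K\ell$, or when no nonempty choice remains. Then $b(J)\le3K\ell$. Add $J$ to $T$. If $b(J)<2K\ell$, the new value of $\psi$ is zero and the phase ends.

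Otherwise, suppose that more than $\ell$ rows of $J$ have $0<b'_i<K$. Since $2^{\ell+1}>N$, two different subsets of these rows have congruent incidence vectors. Their difference is a nonzero $\lambda\in\Lambda$ with entries $0,\pm1$. Let $\alpha,\beta\ge1$ be the largest integers for which $b'+\alpha\lambda$ and $b'-\beta\lambda$ lie between 0 and $K$ on $J$. Move to the first with probability $\beta/(\alpha+\beta)$, and otherwise to the second. This preserves the mean and the congruence, and sends at least one more row to 0 or $K$. Repeat until at most $\ell$ rows of $J$ lie strictly between.

Let $H=\{i\in J:b'_i=K\}$. Then $b'(J)\le K(|H|+\ell)$. Conditional on the earlier phases, therefore,

$$\mathbb E|H|\ge\frac{b(J)}K-\ell\ge\frac{b(J)}{2K}\ge\frac{|J|}{2K}.\tag{7}$$

Choose $t$ with $|H\cap S_t|/|S_t|\ge|H|/|J|$, and add $H\cap S_t$ to $I$. The new $I$ is free. This ends the phase.

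Suppose that a subset $S$ of the new $W$ extends the new $I$ to a free set. Then $S\cup(H\cap S_t)$ was a candidate when $S_t$ was chosen, so

$$|S|\le|S_t|-|H\cap S_t|\le\psi\,(1-|H|/|J|),$$

where $\psi$ is the value before the phase. By (7), each phase multiplies the expectation of $\psi$ by at most $1-1/(2K)$. As $\psi$ is an integer, the expected number of phases is at most

$$\sum_{p\ge0}\min\{1,\ \ell e^{-p/(2K)}\}=O(K\log(\ell+1)).$$

Each phase adds at most $3K\ell$ to $b(T)$, which gives iii). Each also removes a row from $W$, so the whole construction has a bounded number of steps, and i) and ii) hold at its end. ∥

**Theorem 8.** For every packing program (6) and every $\Lambda$ of index $N\ge2$,

$$z_{LP}-U(\Lambda)=O\big(c_{\max}\log N\cdot\log^4(1+\log N)\big).$$

The same estimate holds for the gain in a feasible covering program when finite integral upper bounds on all its variables are kept in the group problem.

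*Proof.* Choose an integer $K\ge2$, with $K=O(\log^{3/2}(\ell+1))$, that bounds $\|h\|_\infty$ in Lemma 5 ii) for all $k\le\ell$. Draw $(b',I,T)$ from Lemma 7 and condition on it. Let $\mathbf 1_I$ be the incidence vector of $I$.

Take an optimal L.P. solution and set to zero every variable that appears in a row of $T$. Positive entries of $A$ are at least 1, so this lowers the sum of the variables by at most $b(T)$. Next, for each $i\in I\setminus T$, lower the variables appearing in row $i$ until their total decrease is $K$ or they all vanish. The resulting point $\hat x$ satisfies

$$\hat s=b'-K\mathbf 1_I-A\hat x\ge0,\qquad c\hat x\ge z_{LP}-c_{\max}(b(T)+K\ell).$$

Let $R$ consist of $I$ and the rows outside $T$, and form $M$ for $I$ and $R$. Apply Lemma 4 i) to $\hat x$ and $MA$ to obtain $x'$. Put $x=\lfloor x'\rfloor$, so that $0\le x\le d$, and define

$$\tilde s=\hat s+A(x'-x)\ge0,\qquad w=b'-K\mathbf 1_I-Ax.$$

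The difference $\tilde s-w=A(x'-\hat x)$ vanishes on $T$, is annihilated by $M$, and has mean zero. Take $s$ and $h$ from Lemma 5 ii), and put

$$s^\circ=s-h+K\mathbf 1_I.$$

This is a nonnegative integer vector, and

$$Ax+s^\circ-b'=s-h-w$$

lies in $\Lambda$ and has conditional mean zero.

Now remove the conditioning. By Lemma 7 i), $Ax+s^\circ\equiv b$ and $\mathbb E(Ax+s^\circ)=b$. Rounding $x'$ down loses at most $\ell c_{\max}$, so

$$z_{LP}-U(\Lambda)\le c_{\max}\big(\mathbb E\,b(T)+K\ell+\ell\big)=O\big(c_{\max}\,\ell\log^4(\ell+1)\big).$$

For a covering program with finite bounds $d$, replace $x$ by $d-x$. This gives a packing program with right-hand side $Ad-b\ge0$, the same $\Lambda$ and the same gain. ∥

## 6. Summary

For a covering program, a group of order $N$ raises the L.P. bound by at most $Cc_{\max}\log N$, and this rate is attained up to the constant. A supergroup that closes the gap, such as the one in Bell's convergence theorem, must therefore be exponentially large in the gap measured in units of the largest cost. This holds for each instance and for any rule of choosing the group. When cuts are added between groups, the logarithms of the orders add. The estimate thus leaves far more room for many small groups than for one large group of the same total size.

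For packing programs and bounded variables, the upper estimate exceeds the gain in Example i) by a factor $O((\log\log N)^4)$. Whether that factor can be removed is not settled here. For general integer programs, Example ii) shows that no estimate in terms of $c_{\max}$ and $N$ alone is possible.
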